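# A Phase Transition in Testing Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Testing Hidden Markov Model (Testing HMM) chooses its transition model at each step by comparing its current posterior with thresholds. We ask whether this achieves anything that an ordinary HMM could not achieve with more hidden states. For two hidden states, the answer changes at a sharp boundary. Let the sensor err with probability $\varepsilon$, and let the transition parameters range over $[\delta,1-\delta]$. If $\delta\ge\varepsilon(1-\varepsilon)$, almost every Testing HMM is exactly an ordinary finite HMM, on evidence of every length. If $\delta<\varepsilon(1-\varepsilon)$, there is an open set of Testing HMMs, almost none of which can be approximated within a fixed error by an HMM of any size. For any number of states, we show that a Testing HMM is an HMM precisely when a finite automaton can select its transition models. It follows that almost no higher-order HMM can be recovered exactly by a two-state Testing HMM.

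## 1. Introduction

In a Testing Bayesian Network (TBN), a node may select its conditional probability table (CPT) by testing the posterior on its parents (Choi & Darwiche, 2018; Choi et al., 2018). Shen et al. (2019) allowed these tests to use non-ancestral evidence. This made the Testing HMM possible, since all evidence in an HMM lies at the leaves. They found that Testing HMMs fit higher-order data better than HMMs with the same hidden states, and that the set of selected parameters grows along the chain.

The known advantages of testing rest either on soft evidence or on a comparison between networks with the same states. But a modeler whose HMM fits poorly can also add hidden states. Huang & Darwiche (2021) gave conditions under which testing makes up for missing states. We ask the reverse question: *can additional states make up for the absence of testing?* For a chain of fixed length they can, since a state may store all the evidence. The issue is whether one finite HMM suffices for all lengths.

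We find that this depends on the quality of the sensor. With an accurate sensor, almost every choice of thresholds can be replaced by finitely many additional states, with no error. With a noisy sensor, two states and two thresholds can defeat every HMM. For the binary model of Shen et al. (2019), we locate the boundary exactly.

The closest earlier results concern models that lack either evidence or tests. Without evidence, a Testing HMM is a Markov influence system, and irreducible systems of this kind are almost always asymptotically periodic (Chazelle, 2018). The same holds for piecewise contractions of an interval (Nogueira et al., 2018). We show how far this finite-state behavior survives once evidence drives the system. Without tests, the limiting posteriors of a binary HMM fill either a Cantor set or an interval (Han & Marcus, 2007, Theorem 3.3). Our boundary is the one that their criterion gives for a symmetric chain. We must show that it remains the boundary when each test changes all later posteriors, and that crossing it rules out every HMM.

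Section 2 defines the models, and Section 3 characterizes when a Testing HMM is an HMM. Sections 4 and 5 treat accurate and noisy sensors, leading to our main result, Theorem 4. Section 6 returns to the case study of Shen et al. (2019), and Section 7 concludes. All proofs appear in the Appendix.

## 2. Testing HMMs

### 2.1. Syntax and Semantics

A Testing HMM has hidden nodes $H_0\to H_1\to\cdots$ with states $1,\dots,m$. Each $H_t$ has an observed child $E_t$ with values in a finite alphabet. The model consists of:

- a prior $\pi$ on $H_0$;
- an emission model, written as diagonal matrices $D_e$ with entries $P(e\mid i)$;
- for each state $i$, a threshold $T_i\in[0,1]$ and two distributions $\theta_i^+,\theta_i^-$ on the next state.

We assume that all probabilities are positive and that all time steps share the same parameters and thresholds.

A posterior $p$ selects the transition matrix $A(p)$ whose row $i$ is $\theta_i^+$ if $p_i\ge T_i$, and $\theta_i^-$ otherwise. Let $\mathcal A$ be the set of at most $2^m$ matrices formed from these rows.

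Evidence is a word $w=e_0\cdots e_{n-1}$. It determines a *posterior* $p(w)$ on $H_{n-1}$ and a *prediction* $r(w)$ on $H_n$:

$$r(\emptyset)=\pi,\qquad p(we)\propto r(w)D_e,\qquad r(we)=p(we)\,A(p(we)).\tag{1}$$

The prediction $r(w)$ is the TBN query $Q(H_n\,\|\,w)$ of Shen et al. (2019).

### 2.2. Simulation

By an *HMM* we mean one with hidden nodes $X_t$ over any finite state space, and with CPTs shared across time. Zero parameters are allowed, provided every evidence word has positive probability. Each $X_t$ also has an unobserved child $Y_t$ with states $1,\dots,m$, which serves as the query node. This class includes HMMs of every finite order.

**Definition 1** *An HMM $\kappa$-approximates a Testing HMM if $|P(Y_n=i\mid w)-r_i(w)|\le\kappa$ for all $i$, all $n$ and all words $w$ of length $n$. It simulates the Testing HMM if this holds with $\kappa=0$.*

### 2.3. The Binary Case

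A *binary* Testing HMM has states and symbols $\pm1$, a uniform prior, and a sensor that reports the wrong state with probability $\varepsilon\in(0,1/2)$. We identify $p$ and $r$ with the probabilities they give to state $1$.

A *transition* is a pair $(\alpha,\beta)$, the probabilities of leaving states $1$ and $-1$. It yields the prediction

$$r=p(1-\alpha)+(1-p)\beta.\tag{2}$$

There are four parameters $\alpha^\pm,\beta^\pm$ and two thresholds $T,T'$. The model selects $\alpha^+$ iff $p\ge T$, and $\beta^+$ iff $1-p\ge T'$.

## 3. Finite-State CPT Selection

If a finite automaton can select the transition matrices, we can eliminate the tests by adding its state to the hidden state. Our first result says that this method succeeds whenever any method does.

**Theorem 1** *The following are equivalent for a Testing HMM.*

*(a) Some HMM simulates it.*

*(b) There are a real row vector $a$ and real matrices $M_e$ and $R$ such that $aM_{e_0}\cdots M_{e_{n-1}}R$ is a nonzero multiple of $r(w)$ for every word $w=e_0\cdots e_{n-1}$.*

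*(c) Some deterministic finite automaton, on reading any nonempty word $w$, outputs a matrix $A_w\in\mathcal A$ with $r(w)=p(w)A_w$.*

Condition (b) permits negative weights, as in observable operator models (Jaeger, 2000). These models are more general than HMMs, but they simulate no additional Testing HMMs. The proof builds the automaton from the irreducible components of a Zariski closure, an idea used for weighted automata by Bell & Smertnig (2021).

**Definition 2** *The thresholds are isolated if $\inf|p_i(w)-T_i|>0$, where the infimum ranges over all states $i$ and nonempty words $w$.*

The next proposition adapts the isolated cut-point theorem of Rabin (1963).

**Proposition 1** *A Testing HMM with isolated thresholds is simulated by an HMM.*

For any number of states, isolation is typical when the sensor is nearly perfect.

**Proposition 2** *Suppose the symbols are the $m$ states, $P(E_t=i\mid H_t=i)\ge1-\varepsilon$ for all $i$, and all transition parameters are at least $\delta$. If $16m2^m\varepsilon<\delta^2$, then the thresholds are isolated on an open subset of $[0,1]^m$ of full measure.*

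This bound is crude. We find the exact one for binary models in the next two sections.

## 4. Accurate Sensors

We want to show that the posteriors occupy a set of measure zero. This requires a notion of length that suits all transitions at once.

Put $x=2p-1$ and $s=1-2\varepsilon$. Define the length of an interval $J\subseteq[-1,1]$ as

$$|J|=\int_J\frac{dx}{1-s^2x^2}.$$

Up to a constant factor, this measures the change in the log-odds of a fresh sensor reading. A transition followed by a symbol $e$ defines an *update map* $G_e$ from one posterior to the next.

**Proposition 3** *Let $0<\lambda\le1$, and suppose $|1-2\alpha|$ and $|1-2\beta|$ are at most $\lambda\,(1-2\varepsilon(1-\varepsilon))$. Then the update maps of transition $(\alpha,\beta)$ satisfy*

$$|G_1(J)|+|G_{-1}(J)|\le\lambda|J|\quad\text{for every interval }J.$$

This does not yet give isolation, because moving a threshold changes the posteriors that are tested against it. Allowing all four transitions at every step would remove this dependence, but would replace $\lambda$ by $4\lambda$. We instead vary the thresholds in a small neighborhood, where the selection is only rarely ambiguous. This localization, and the genericity condition behind it, follow the treatment of systems without input by Nogueira et al. (2018).

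**Theorem 2** *Suppose all four parameters of a binary Testing HMM lie strictly between $\varepsilon(1-\varepsilon)$ and $1-\varepsilon(1-\varepsilon)$. For all $(T,T')$ in an open subset of $[0,1]^2$ of full measure, the thresholds are isolated, so an HMM simulates the model.*

## 5. Noisy Sensors

### 5.1. A Limit on HMMs

An HMM may reach exponentially many posteriors in $n$ steps, but only polynomially many of them behave in noticeably different ways. The argument is a form of the logarithmic rounding of Dwork & Stockmeyer (1990).

**Proposition 4** *Fix an HMM with $N$ states and a number $\eta>0$. The words of length at most $n$ can be divided into $O(n^N)$ classes with the following property. If $w$ and $w'$ are in the same class, then for every word $t$, the query probabilities given $wt$ and given $w't$ differ by at most $\eta$.*

We will show that a Testing HMM can keep exponentially many words apart.

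### 5.2. Sticky Transitions

Let

$$p^*=\frac{(1-\varepsilon)^2}{(1-\varepsilon)^2+\varepsilon^2}.$$

This is the confidence given by two agreeing readings of the same state. We consider transitions after which such confidence still outweighs one contrary reading.

**Definition 3** *A transition is sticky if (2) sends $p^*$ above $1-\varepsilon$ and sends $1-p^*$ below $\varepsilon$.*

Explicitly, $(\alpha,\beta)$ is sticky when

$$(1-\varepsilon)^2\alpha-\varepsilon^2\beta<\varepsilon(1-\varepsilon)(1-2\varepsilon)$$

and the same inequality holds with $\alpha$ and $\beta$ exchanged. In particular, $(\delta,\delta)$ is sticky iff $\delta<\varepsilon(1-\varepsilon)$.

Let $p^\infty$ be the limiting posterior on evidence $111\cdots$ in the ordinary HMM with transition $(\alpha^-,\beta^-)$. If this transition is sticky, then $p^\infty>p^*$. Finally, let

$$\Delta=\min\{\,T\,|\alpha^+-\alpha^-|,\ T'\,|\beta^+-\beta^-|\,\},$$

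the smaller of the two jumps that the tests cause in the prediction.

**Theorem 3** *Fix $\varepsilon$ and parameters with $\alpha^+\ne\alpha^-$ and $\beta^+\ne\beta^-$. There is a set $\mathcal N$ of Hausdorff dimension zero with the following property. Suppose $T,T'\in(0,1)$, $T\notin\mathcal N$, $T+T'\ne1$, and either*

*(A) all four transitions are sticky, $\alpha^+>\alpha^-$, $\beta^+>\beta^-$ and $1-p^*\le T\le p^*$; or*

*(B) the transition $(\alpha^-,\beta^-)$ is sticky, $p^*\le T<p^\infty$ and $T'\ge p^*$.*

*Then no HMM $\kappa$-approximates the binary Testing HMM with $\kappa<\Delta/2$.*

Case (A) covers central thresholds, with tests that make a believed state easier to leave. Case (B) covers high thresholds, with tests of any direction and strength. By Theorem 1, models with negative weights cannot simulate these Testing HMMs either.

### 5.3. The Phase Transition

The conditions in Theorems 2 and 3 meet, which gives our main result.

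**Theorem 4** *Fix $\varepsilon,\delta\in(0,1/2)$. Consider the binary Testing HMMs whose parameters and thresholds lie in $[\delta,1-\delta]^4\times[0,1]^2$.*

1. *If $\delta\ge\varepsilon(1-\varepsilon)$, almost every one of them is simulated by an HMM.*
2. *If $\delta<\varepsilon(1-\varepsilon)$, there are $\kappa>0$ and a nonempty open set of them, almost none of which is $\kappa$-approximated by any HMM.*

The open set in the second part cannot be the whole space, since tests with thresholds close to $1$ are never passed.

## 6. A Case Study: Higher-Order Chains

Shen et al. (2019) generated data with $\varepsilon=0.01$ and transition probabilities $0.05$ and $0.95$. For this sensor, Theorem 2 covers all parameters in $[0.01,0.99]$. In that range, threshold tests almost always amount to a compact description of a larger HMM.

To see the transition, fix $\alpha^-=\beta^-=0.05$ and $\alpha^+=\beta^+=0.95$, and degrade the sensor. The boundary $\varepsilon(1-\varepsilon)=0.05$ is reached at $\varepsilon\approx0.0528$. Theorem 2 and case (B) of Theorem 3 give the following.

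| $\varepsilon$ | For almost all $T,T'$ in | Worst-case error of HMMs |
|---|---|---|
| 0.01 | $[0,1]$ | $0$ for some HMM |
| 0.05 | $[0,1]$ | $0$ for some HMM |
| 0.10 | $[0.988,\,0.993]$ | above $0.44$ for every HMM |
| 0.20 | $[0.942,\,0.982]$ | above $0.42$ for every HMM |

The constant prediction $1/2$ has error at most $0.45$ here. In the last two rows, no number of hidden states does much better than ignoring the evidence.

Shen et al. (2019) also measured how well a two-state Testing HMM fits a higher-order HMM. Theorem 1 implies that the fit is almost never exact at all lengths, on either side of the boundary.

**Proposition 5** *Fix $k\ge2$ and $\varepsilon\in(0,1/2)$. Consider binary HMMs of order $k$ with sensor error $\varepsilon$, whose first $k$ hidden states are independent and uniform. For almost every transition model, no two-state Testing HMM has $r(w)=P(H_n\mid w)$ for all $n$ and all words $w$ of length $n$.*

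The proof uses only that $\mathcal A$ is finite. Adding more thresholds per state would therefore not help.

## 7. Conclusion

We compared testing with the addition of hidden states. Tests can be traded for states exactly when a finite automaton can perform the selection. In binary models, this is almost always possible if and only if $\delta\ge\varepsilon(1-\varepsilon)$. Past this boundary, the trade can fail by a large margin.

Our results concern threshold selection and worst-case error over evidence of all lengths. They do not cover the sigmoid selection that Shen et al. (2019) used for training, or error averaged over evidence. For more than two states, Proposition 2 gives a sufficient condition, and the exact boundary remains open.

## A. Proofs

**Theorem 1** (a)⇒(b). Let $a$ be the prior of the HMM, $M_e$ its diagonal emission matrix for $e$ times its transition matrix, and $R$ the CPT of $Y_t$. The product in (b) is then $P(w)\,r(w)$.

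(b)⇒(c). Write $a(w)=aM_{e_0}\cdots M_{e_{n-1}}$. Let $Z$ be the Zariski closure of these vectors, with irreducible components $Z_1,\dots,Z_k$. Each $M_e$ maps $Z$ into itself and is Zariski continuous, so it maps each component into some component.

For $A\in\mathcal A$, let $V_{e,A}$ be the set of vectors $x$ such that $xM_eR$ and $xRD_eA$ are linearly dependent. This set is Zariski closed. By (1), for each $e$, the finite union $\bigcup_AV_{e,A}$ contains every $a(w)$, and hence contains $Z$. By irreducibility, each $Z_j$ lies in a single set $V_{e,A(j,e)}$.

The automaton keeps track of a component $Z_j$ that contains $a(w)$. On reading $e$, it outputs $A=A(j,e)$ and moves to a component that contains $Z_jM_e$. The vectors $a(w)M_eR$ and $a(w)RD_eA$ are nonzero multiples of $r(we)$ and $p(we)A$. These two distributions are therefore proportional, so they are equal.

(c)⇒(a). Let $X_t=(H_t,E_t,q_t)$, where $q_t$ records the state and output of the automaton after $E_0\cdots E_t$. Draw $H_0$ from $\pi$, draw $E_t$ from the emission model, and draw $H_{t+1}$ from row $H_t$ of the matrix recorded in $q_t$. This is a time-homogeneous Markov chain. Let it emit $E_t$, and put $Y_t=H_t$. Since the evidence determines the automaton's run, induction on $w$ shows that the posteriors and predictions agree with (1). □

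**Proposition 1** By positivity, all posteriors lie in a compact subset of the open simplex. We use Hilbert's metric $d(p,p')=\max_{i,j}\log\frac{p_ip'_j}{p_jp'_i}$. Multiplying both vectors by a positive matrix $AD_e$ and normalizing does not increase it.

By isolation, there is $\eta>0$ such that $d(p(w),p(w'))\le\eta$ implies $A(p(w))=A(p(w'))$. In that case we also have $d(p(we),p(w'e))\le\eta$ for every $e$. By induction, $wt$ and $w't$ select the same matrix for every word $t$.

Call two nonempty words equivalent if they have this last property. Appending a symbol preserves equivalence, and by compactness there are finitely many classes. The classes, together with a start state, form an automaton as in Theorem 1(c). □

**Proposition 2** Consider the map $r\mapsto p=rD_e/C$ on the distributions with all entries at least $\delta$, where $C=\sum_ir_iP(e\mid i)$. We have $\delta/2\le C\le1$ and $|dC|\le\|dr\|_1$. For $i\ne e$,

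$$|dp_i|\le\varepsilon|dr_i|/C+\varepsilon r_i|dC|/C^2.$$

The sum of these terms is at most $8\varepsilon\delta^{-2}\|dr\|_1$, and it also bounds $|dp_e|$. So the map is Lipschitz in $\ell_1$ with constant $L=16\varepsilon/\delta^2$.

Each $A\in\mathcal A$ maps the simplex into this domain without increasing distances. Hence there are at most $m2^m$ maps from one posterior to the next, and each is $L$-Lipschitz. For every $n$, all posteriors under all thresholds lie in the union of a finite set and $(m2^m)^n$ compact sets of diameter at most $2L^n$.

Since $m2^mL<1$, the closure $K$ of the set of all their coordinates has measure zero. Thresholds outside $K$ are isolated. □

**Proposition 3** Put $\rho=1-2\varepsilon(1-\varepsilon)=(1+s^2)/2$. The transition sends $x$ to $z=\beta-\alpha+(1-\alpha-\beta)x$. Symbol $e$ then gives $x_e=(z+es)/(1+esz)$. We have

$$\frac{dx_e}{dz}=\frac{1-s^2}{(1+esz)^2},\qquad 1-s^2x_e^2=\frac{2(1-s^2)(\rho+esz)}{(1+esz)^2}.$$

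Therefore

$$\sum_{e=\pm1}\frac{dx_e/dz}{1-s^2x_e^2}=\frac{\rho}{\rho^2-s^2z^2}.\tag{3}$$

At $x=1$ and $x=-1$, the value of $z$ is $1-2\alpha$ and $2\beta-1$. Hence $z=\lambda\rho\,C(x)$ for an affine map $C$ of $[-1,1]$ into itself. We can write $C(x)=\pm\mu x+(1-\mu)x_0$ with $0\le\mu\le1$ and $|x_0|\le1$.

The function $1-s^2x^2$ is even, positive and concave on $[-1,1]$, so $1-s^2C(x)^2\ge\mu(1-s^2x^2)$. Multiplying (3) by $|dz/dx|=\lambda\rho\mu$ now gives

$$\sum_{e=\pm1}\frac{|G_e'(x)|}{1-s^2G_e(x)^2}=\frac{\lambda\mu}{1-s^2\lambda^2C(x)^2}\le\frac{\lambda\mu}{1-s^2C(x)^2}\le\frac{\lambda}{1-s^2x^2}.$$

Integrating over $J$ proves the claim. □

**Theorem 2** Proposition 3 applies to all four transitions with a common $\lambda<1$. We measure distances by the length $|\cdot|$, so each of the eight update maps is a $\lambda$-contraction.

The tests change their outcomes at the *cuts* $c_1=2T-1$ and $c_2=1-2T'$. Call $(c_1,c_2)\in(-1,1)^2$ *generic* if $c_1\ne c_2$ and no nonempty composition of update maps sends a cut to either cut. A contraction has only one fixed point, so the nongeneric pairs lie on countably many lines and graphs of continuous functions. They form a null set.

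Fix a generic pair, and choose $\ell$ with $2\lambda^\ell<1$. Choose $\eta>0$ so that:

- the cuts are more than $3\eta$ apart;
- every composition of $1$ to $\ell$ update maps sends each cut more than $3\eta$ away from both cuts.

Let $U$ be the open set of pairs whose coordinates are at distance less than $\eta$ from $c_1$ and $c_2$, respectively.

Call a closed interval $J$ with $|J|\le\eta$ *critical* if its distance to $c_1$ or $c_2$ is at most $\eta$. This can hold for only one of the cuts. Let the posterior range over $J$ and the cuts over $U$. If $J$ is not critical, only one transition can be selected. If it is critical, at most two can.

The *children* of $J$ are its images under the update maps of these transitions. Each has length at most $\eta$. Their total length is at most $2\lambda|J|$ if $J$ is critical, and at most $\lambda|J|$ otherwise.

A critical interval has no critical descendant in the next $\ell$ generations. Indeed, if $J$ is within $\eta$ of $c_i$ and its descendant $G(J)$ is within $\eta$ of $c_j$, then $G(c_i)$ is within $3\eta$ of $c_j$.

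It follows that, for $n\le\ell$, generation $n$ below any $J$ has total length at most $2\lambda^n|J|$. For critical $J$ this is immediate. For other $J$ it follows by induction on $n$, applied to the children.

Divide $[-1,1]$ into finitely many closed intervals of length at most $\eta$, and let $K_n$ be the union of their descendants in generation $n$. This set is closed, and $K_{j\ell}$ has measure $O((2\lambda^\ell)^j)$.

Under any cuts in $U$, the posterior of a word longer than $n$ lies in $K_n$. The posteriors of the remaining words lie in a finite set that does not depend on the cuts. Hence the closure $K$ of all posteriors, under all cuts in $U$, has measure zero.

Every pair in $U$ with both coordinates outside $K$ gives isolated thresholds. These pairs form an open set of full measure in $U$. Countably many neighborhoods $U$ cover the generic pairs, and Proposition 1 finishes the proof. □

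**Proposition 4** Let $\mu$ be the smallest positive parameter of the HMM. For a word $w$ of length $k\le n$, each number $a_i(w)=P(X_k=i,\,w)$ is either zero or in $[\mu^{2n+1},1]$. Choose $\xi>0$ with $\exp(2\xi)-1\le\eta$. Classify $w$ by which $a_i(w)$ vanish, and by $\lfloor\xi^{-1}\log a_i(w)\rfloor$ for the others. This gives $O(n^N)$ classes.

A query probability given $wt$ is a quotient of two nonnegative linear forms in $a(w)$, whose coefficients do not depend on $w$. Within a class, each form changes by a factor of at most $\exp(\xi)$. The quotient lies in $[0,1]$, so it changes by at most $\eta$. □

**Theorem 3** We work with log-odds $y=\log\frac p{1-p}$ and ordinary distances. Put $b=\log\frac{1-\varepsilon}\varepsilon$, so that $p^*$ has log-odds $2b$. A transition acts by the *branch*

$$g(y)=\log\frac{(1-\alpha)\exp(y)+\beta}{\alpha\exp(y)+1-\beta}.$$

Each branch is bounded. Its derivative is a difference of two translates of the logistic function. Hence there is $\tau\in(0,1)$ with $|g'|\le\tau$ for all four branches, and $g'>0$ when $\alpha+\beta<1$. In particular, $g(y)-y$ is strictly decreasing.

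Stickiness means $g(2b)>b$ and $g(-2b)<-b$. It implies that $g'>0$ and that the fixed point of $g+b$ exceeds $2b$. The latter gives $p^\infty>p^*$.

Let $c$ and $c'$ be the log-odds of $T$ and $1-T'$, so $c\ne c'$. The tests are $y\ge c$ and $y\le c'$, so each branch is selected on an interval. Let $f(y)$ be the value at $y$ of the branch selected at $y$. Then (1) becomes

$$y(e)=eb,\qquad y(we)=f(y(w))+eb.$$

*Step 1: The exceptional set.* Every sequence $G_0,G_1,\dots$ of the eight maps $g\pm b$ *codes* the point $\lim_nG_0\circ\cdots\circ G_n(0)$. Call the sequence *thin* if, for every $h>0$, there is $n\ge1$ such that it has fewer than $2^{hn}$ distinct blocks of $n$ consecutive terms. Let $\mathcal N$ be the set of probabilities whose log-odds are coded by thin sequences. This set does not depend on the thresholds.

Fix $h$, and consider a set of fewer than $2^{hn}$ blocks of length $n$. For every $k$, the points coded by concatenations of these blocks are covered by $2^{hnk}$ intervals of length $O(\tau^{nk})$. They have Hausdorff dimension at most $h/\log_2(1/\tau)$. There are countably many such sets of blocks, and $h$ is arbitrary, so $\mathcal N$ has dimension zero.

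*Step 2: A covering interval.* Put $M=\max(2b,c)$. Every branch $g$ selected in $(-2b,M)$ satisfies

$$g'>0,\qquad g(M)+b>M,\qquad g(-2b)-b<-2b.$$

In case (A), this holds because $M=2b$ and all branches are sticky. In case (B), only $(\alpha^-,\beta^-)$ is selected there, and $M=c$ lies below the fixed point of $g+b$.

Since $g(y)-y$ is decreasing, symbol $1$ raises any $y\in(-2b,M)$ by at least a fixed positive amount, and symbol $-1$ lowers it likewise. Along evidence $1,1,\dots$, let $v$ be the last posterior before the first one that is at least $M$. Along $-1,-1,\dots$, let $u$ be the last posterior before the first one that is at most $-2b$. Then $-2b<u<v<M$, with $f(u)\le-b$ and $f(v)\ge M-b\ge b$.

Put $I_e=[f(u)+eb,\ f(v)+eb]$. Both intervals contain $0$. Their union $I$ is an interval that contains $[-2b,M]$, and hence contains $u$, $v$ and $c$. Moreover,

$$f(y')-f(y)\le\tau(y'-y)\qquad\text{for }u\le y\le y'\le v.\tag{4}$$

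In case (B), this holds because one branch is used throughout. In case (A), increasing $y$ can only raise the selected $\alpha$ and lower the selected $\beta$. By (2), we get $f(y')\le g(y')$ for the branch $g$ selected at $y$, which gives (4).

*Step 3: Posteriors fill $I$ exponentially fast.* Let $R_n$ be the set of posteriors of words of length at most $n$. Let $\gamma_n$ be the greatest length of an open subinterval of $I$ that misses $R_n$.

Take $n$ large enough that $u,v\in R_n$, and list $R_n\cap[u,v]$ as $u=y_0<\dots<y_k=v$. The points $f(y_i)+eb$ belong to $R_{n+1}$. They run from the left endpoint of $I_e$ to its right endpoint, and by (4) each upward step is at most $\tau\gamma_n$.

An open subinterval of $I$ that misses $R_{n+1}$ contains no endpoint of either $I_e$. It therefore lies inside one of them and is crossed by a single upward step. Hence $\gamma_{n+1}\le\tau\gamma_n$, and $\gamma_n=O(\tau^n)$.

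*Step 4: Running backward.* For $z\in[f(u),f(v)]$, put

$$\varphi(z)=\inf\{y\in[u,v]:f(y)\ge z\}.$$

This function is nondecreasing, and $f(\varphi(z))=z$. Indeed, applying (4) to points of this set that approach the infimum gives $f(\varphi(z))\ge z$. The reverse inequality is clear if $\varphi(z)=u$. Otherwise it follows by applying (4) to points that approach from the left.

For $y\in I$, let $e(y)=1$ if $y\ge0$ and $e(y)=-1$ otherwise. Then $y\in I_{e(y)}$, so we can define

$$S(y)=\varphi(y-e(y)b)\in[u,v]\subseteq I.$$

Reading $e(y)$ takes $S(y)$ to $y$. The *label* of $y$ is the map $g+e(y)b$ used in this step, where $g$ is the branch selected at $S(y)$.

Since $\varphi$ is monotone, the points with a given label form an interval. On that interval, $S$ is the inverse of the label. It is therefore increasing and $L$-Lipschitz for a common $L>1$, because each $g'$ involved has a positive minimum on $[u,v]$.

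The *$n$-itinerary* of $y$ is the sequence of labels of $y,S(y),\dots,S^{n-1}(y)$. The points with a given $n$-itinerary form an interval.

Put $d_j=S^j(c)$. The labels of $d_0,d_1,\dots$ code $c$. Since $T\notin\mathcal N$, this sequence is not thin. So there is $h>0$ such that the points $d_j$ have at least $2^{hn}$ distinct $n$-itineraries, for every $n$.

*Step 5: Exponentially many separated words.* We use a standard counting argument for piecewise monotone maps. Choose $\ell$ with $3\le2^{h\ell/2}$. Choose $\zeta>0$ smaller than the distance between any two distinct endpoints of the $\ell$-itinerary intervals. A subset of $I$ with diameter at most $\zeta$ then has at most three $\ell$-itineraries.

Let $n=k\ell$, and consider a subset of $I$ with diameter at most $\zeta L^{-n}$. For $j<k$, its points that share a $j\ell$-itinerary have images under $S^{j\ell}$ within $\zeta$ of each other. By induction on $j$, the set has at most $3^k\le2^{hn/2}$ distinct $n$-itineraries.

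Divide $I$ into the fewest equal closed cells of length at most $\zeta L^{-n}$. By Step 4, at least $2^{hn/2}$ cells contain some $d_j$. By Step 3, the interior of every cell contains the posterior of a word of length $O(n)$.

Choose one such word from every second cell among those that contain some $d_j$. We obtain a set $W_n$ of at least $2^{hn/2-1}$ words of length $O(n)$. Between the posteriors of any two of them lies some $d_j$, strictly.

*Step 6: Separated words can be told apart.* Let $0<\eta<|c-c'|$. Suppose $y(w)<d_j<y(w')$ and $y(w')-y(w)\le\eta$. Append to both words the symbols $e(d_{j-1}),\dots,e(d_0)$, which take $d_j$ to $c$.

While the two outer points select the same branch, the middle point selects it too. That branch is increasing, since $d_i\in[u,v]$ for $i\ge1$. So the strict order is preserved, and the distances do not grow. If the selections agree for all $j$ steps, the outer points end on opposite sides of $c$ and disagree then.

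Let $t$ be the continuation read up to the first disagreement. The posteriors $y(wt)$ and $y(w't)$ are within $\eta$, so exactly one test has different outcomes on them. By (2), the predictions of the two selected transitions differ by at least $\Delta$ at the threshold of that test. For a fixed transition, $r$ is $1$-Lipschitz in $y$. Hence

$$|r(wt)-r(w't)|\ge\Delta-\eta.$$

*Step 7: Conclusion.* Suppose an HMM with $N$ states $\kappa$-approximates the model. Divide $W_n$ into the classes of Proposition 4, and subdivide these so that the posteriors in each class are within $\eta$. There are still $O(n^N)$ classes.

For large $n$, two words of $W_n$ share a class. Step 6 then gives $\Delta-\eta\le2\kappa+\eta$. Letting $\eta\to0$ yields $\kappa\ge\Delta/2$. □

**Theorem 4** Suppose $\delta\ge\varepsilon(1-\varepsilon)$. Theorem 2 applies to all parameters in $(\delta,1-\delta)^4$. Isolation is a Borel condition on the parameters and thresholds, so Fubini's theorem gives the first part.

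Suppose $\delta<\varepsilon(1-\varepsilon)$, and choose $\delta_1$ strictly between them. The transition $(\delta_1,\delta_1)$ is sticky, and stickiness is an open condition. For $\delta_2$ slightly above $\delta_1$, case (A) of Theorem 3 therefore holds in a neighborhood of

$$\alpha^-=\beta^-=\delta_1,\qquad\alpha^+=\beta^+=\delta_2,\qquad T=T'=1/2.$$

If the neighborhood is small, then $\Delta>2\kappa$ throughout it for some $\kappa>0$.

The excluded models have $T+T'=1$ or $T\in\mathcal N$. The thin sequences form a Borel set, and the coded point depends continuously on the sequence and the parameters. So the models with $T\in\mathcal N$ form an analytic set, which is measurable. By Fubini's theorem, the excluded models form a null set. □

**Proposition 5** Suppose a two-state Testing HMM has the same predictions as the higher-order HMM. Then it is simulated by an HMM, so Theorem 1(c) holds. On the words $1^n$, the automaton is eventually periodic. Hence there are even integers $n_0\ge k$ and $j>0$, and a positive $2\times2$ matrix $K$, such that

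$$r(1^{n+j})\propto r(1^n)K\qquad\text{for }n=n_0,\ n_0+j,\ n_0+2j,\dots$$

Put $a_n=P(H_n=1,\,1^n)$ and $b_n=P(H_n=-1,\,1^n)$ in the higher-order HMM. Along this progression, we get a nontrivial linear relation

$$k_1a_na_{n+j}+k_2a_nb_{n+j}+k_3b_na_{n+j}+k_4b_nb_{n+j}=0.\tag{5}$$

The numbers $a_n$ and $b_n$ are polynomials in the transition parameters. For fixed $(n_0,j)$, a relation (5) exists iff all $4\times4$ minors of the four product sequences vanish, which is an algebraic condition. There are countably many pairs $(n_0,j)$. It thus suffices to give one transition model, possibly with zero parameters, that admits no such relation.

Let the chain repeat its last state whenever its last two states agree. Otherwise let it switch state with probability $q$. Put

$$\xi_1=1-\varepsilon,\qquad\xi_2=q\sqrt{\varepsilon(1-\varepsilon)},\qquad\xi_3=\varepsilon.$$

On evidence $1^n$, the forward weight of each unequal pair $(H_{n-1},H_n)$ is multiplied by $\xi_2^2$ every two steps. The weights of the pairs $(1,1)$ and $(-1,-1)$ are multiplied by $\xi_1$ and $\xi_3$ at each step, and receive additional weight only from the unequal pairs. For $q$ near $1$ and even $n\ge k$, we therefore have

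$$a_n=A\xi_1^n+C\xi_2^n,\qquad b_n=B\xi_3^n+C'\xi_2^n.$$

The four coefficients are continuous in $q$ and positive at $q=1$. Take $q$ slightly below $1$. The coefficients are then nonzero, and the six products $\xi_i\xi_l$ with $i\le l$ are distinct. So the coefficient of each $(\xi_i\xi_l)^n$ in (5) must vanish.

The base $\xi_1^2$ gives $k_1=0$, and the base $\xi_3^2$ gives $k_4=0$. The base $\xi_2^2$ then gives $k_2+k_3=0$, and the base $\xi_1\xi_3$ gives $k_2\xi_3^j+k_3\xi_1^j=0$. Since $\xi_1\ne\xi_3$, all four $k_i$ vanish, so no nontrivial relation exists. □
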